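Claude

*Autonomous unpublished manuscript*

Article

# Minimum Mutual Information Given the Sample Marginals: Conditional Normality, Worst-Case Errors and the Chi-Squared Law

**Abstract:** The Minimum Mutual Information (MinMI) is the least mutual information (MI) compatible with given marginals and given expectations of cross functions $T(X,Y)$. We determine how the sample mean of $T$ fluctuates when both empirical marginals of $N$ *iid* pairs are held fixed. For every joint law on standard Borel spaces and every square-integrable $T$, its conditional law is asymptotically Gaussian, in probability. The variance is $1/N$ times the squared error of the best additive fit of $T$, integrated over the part of the law that is absolutely continuous with respect to the product of the marginals. A Gaussian limit also holds after conditioning on any sum over the observations. For $|T|\le1$ the convergence is uniform over all laws with MI at most $K$, and the worst-case error of the normalized variance is $(2+o(1))K/\log\log N$. Suppose further that the population is a MinMI law whose constraints are non-redundant and have a square-integrable additive envelope. Then the permutation likelihood gives a consistent MinMI estimator, efficient Lagrange multipliers, and the asymptotic null law $\chi^2/(2N)$ for MinMI increments. No smoothness, compactness or spectral gap is assumed. The results concern conditioning on the marginals, as opposed to replacing the data by ranks.

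**Keywords:** mutual information; maximum entropy; conditional central limit theorem; fixed marginals; permutation likelihood

**MSC Codes:** 62B10, 60F05, 62G20

## 1. Introduction

### 1.1. The State of the Art

The MinMI principle [1,2] bounds the MI of two random variables from below, using only their marginals and the expectations of a few cross functions. In practice those expectations come from a finite sample, and one must decide how much of the resulting information is due to chance.

Pires and Perdigão [3] (PP13 hereafter) proposed a sampling theory with two main statements. First, once the marginals are fixed, the variance of a sample mean falls to $1/N$ times the variance of a residual, from which the marginal effects have been removed. Second, the MinMI gained by adding superfluous constraints follows a Chi-Squared law divided by $2N$.

PP13 fixes the marginals by morphisms, which replace each value by a preset quantile according to its rank. Under dependence, this operation need not give the stated variance. For a Gaussian pair with correlation $c$ and $T=XY$, the residual variance is $(1-c^2)^2/(1+c^2)$, whereas the normal-scores correlation has asymptotic variance $(1-c^2)^2$ [4]. The other way of fixing marginals is to condition on them, as in Fisher's exact test. We show that both statements then hold in great generality.

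Several special cases are known. Under independence, the conditional law is covered by Hoeffding's combinatorial limit theorem [5]. Finite contingency tables fall under the limit theorems for conditioning on a finite-dimensional sum [6,7,8]. Those theorems apply at specified values of the sum, but they require lattice or density conditions. Duan, Lyu and Powell [9] obtain Gaussian fluctuations when a fixed finite pattern of margins is replicated.

For continuous marginals, the closest work is that of Harchaoui, Liu and Pal [10]. Their discrete Schrödinger bridge is the conditional mean studied here, evaluated at two independent samples. They expand it under square-integrability and spectral-gap assumptions on the joint density. Limit laws for the plug-in maximum entropy solution with bounded costs are given in [11]. The residual variance itself is the efficiency bound for estimation with known marginals [12].

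The likelihood given the marginals goes back to Kalbfleisch [13]; see also Mukherjee [14]. Sei and Yano [15] developed it for MinMI laws. They proved consistency of its maximizer, assuming among other things totally bounded spaces and Lipschitz constraints. We know of no general proof of its asymptotic normality or of the Chi-Squared law.

### 1.2. The Rationale of the Paper

Two empirical marginals form an infinite-dimensional statistic, so we avoid local limit theorems altogether. We use only the fact that the marginals of a pooled sample are determined by those of its parts. This gives a conditional central limit theorem for any statistic with that property (Theorem 1).

The harder step is to identify the limiting variance and control it at finite $N$. We prove a bound involving only the tail of the joint density relative to the product of the marginals (Theorem 2). It yields the variance for every joint law (Theorem 3). It also yields the worst-case error, with its exact constant, for bounded $T$ and bounded MI (Theorem 4). The sampling theory of MinMI follows (Theorem 5).

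Some tools are borrowed. Hoeffding projections were applied to conditional expectations given sufficient statistics by Portnoy [16]. The Appendix uses the entropy increments of a random walk, as in [17], and correlated sampling [18,19].

Section 2 defines the estimator. Section 3 treats the errors of cross expectations, and Section 4 their worst case. Section 5 gives the significance tests, and Section 6 concludes. The two longer proofs are in the appendices.

## 2. Minimum Mutual Information and Its Conditional Estimator

### 2.1. Imposing the Marginals

Let $Z=(X,Y)$ have law $P$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with marginals $\mu,\nu$. Its MI is the relative entropy $I(X;Y)=D(P\|\mu\otimes\nu)$. We write $p=dP/d(\mu\otimes\nu)$ when this density exists, and $\|\cdot\|$ for the norm of $L^2(P)$. The letter $\kappa$ denotes absolute constants that may change from line to line.

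For a vector $\mathbf T$ of $m$ integrable cross functions, the MinMI $I_{\min}$ is the infimum of the MI over laws with the same marginals and the same $E\mathbf T$ as $P$. We call $P$ a *MinMI law* with multiplier $\lambda_0$ if

$$p(x,y)=\exp\{\lambda_0\cdot\mathbf T(x,y)-a(x)-b(y)\},\qquad a\in L^1(\mu),\ b\in L^1(\nu).\tag{1}$$

Every competing law $P'$ then satisfies $D(P'\|\mu\otimes\nu)=D(P'\|P)+I(X;Y)$, so that $I_{\min}=I(X;Y)$.

Let $\mathcal A$ be the closure in $L^2(P)$ of the sums $a(X)+b(Y)$ with $a,b$ bounded. For scalar $T\in L^2(P)$ put

$$\tau^2=\inf_{g\in\mathcal A}\|T-g\|^2 .\tag{2}$$

For a square-integrable vector $\mathbf T$, let $\mathbf T^*$ be its residual after projection on $\mathcal A$, and let $\mathbf C$ be the covariance matrix of $\mathbf T^*$. PP13 regresses only on $E(T|X)$ and $E(T|Y)$. That agrees with (2) in the Gaussian example above, but all of $\mathcal A$ is needed in general.

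### 2.2. The Estimator

Let $Z_i=(X_i,Y_i)$ be *iid* with law $P$, and write $S_N(f)=\sum_{i\le N}f(Z_i)$. For a permutation $\pi$ put $\mathbf S_\pi=\sum_i\mathbf T(X_i,Y_{\pi(i)})$.

The measure $(\mu\otimes\nu)^N$ is invariant under separate permutations of the $X_i$ and the $Y_i$. Hence, under (1) and given both empirical marginals, $S_N(\mathbf T)$ is distributed as $\mathbf S_\pi$, with $\pi$ drawn proportionally to $e^{\lambda_0\cdot\mathbf S_\pi}$ [15]. The unknown functions $a,b$ cancel. Define

$$\ell_N(\lambda)=\lambda\cdot S_N(\mathbf T)-\log\Big(\frac1{N!}\sum_\pi e^{\lambda\cdot\mathbf S_\pi}\Big),\qquad \hat I_N=\frac1N\sup_\lambda\ell_N(\lambda).\tag{3}$$

This is the dual form of the maximum entropy method, applied to the pairings of the observed values.

## 3. Errors of the Cross Expectations

### 3.1. Generic Properties

In this subsection the $Z_i$ are *iid* on any standard Borel space. A *summary* is a sequence of symmetric statistics $M_N=M_N(Z_1,\dots,Z_N)$ such that the summary of two pooled samples is a measurable function of their two summaries. Every sum $\sum_i\varphi(Z_i)$ is an example, and so is the pair of empirical marginals.

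Let $\mathcal S$ be the set of $f\in L^2(P)$ such that, for every $k$, the sum $S_k(f)$ is almost surely a function of $M_k$. It is a closed subspace containing the constants. Let $\Pi$ be the orthogonal projection on it. For scalar $T\in L^2(P)$ define

$$\sigma^2=\|T-\Pi T\|^2,\quad U_N=E[S_N(T)|M_N],\quad R_N=S_N(T)-U_N,\quad v_N=\frac{ER_N^2}{N}.$$

Since $S_N(\Pi T)$ is a function of $M_N$, orthogonality gives

$$E\big(U_N-S_N(\Pi T)\big)^2=N(\sigma^2-v_N)\ge0 .\tag{4}$$

With $W_1$ the Wasserstein distance, we measure the error of the Gaussian approximation by

$$w_N=E\,W_1\Big(\mathrm{Law}\big(R_N/\sqrt N\,\big|\,M_N\big),\ \mathcal N(0,\sigma^2)\Big).$$

**Lemma 1:** *Let $u_N(z)=E[U_N|Z_1=z]-(N-1)ET$. Then $\|T-u_N\|^2\le v_N$. For each $k\le N$ there is a measurable $F_k$ such that*

$$E\big(S_k(u_N)-F_k(M_k)\big)^2\le k^2\,\mathrm{var}(T)/N .\tag{5}$$

*Proof.* The variable $R_N$ is centered and $E[R_N|Z_i]=(T-u_N)(Z_i)$. These $N$ projections are orthogonal, which proves the first claim.

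Put $F_k(M_k)=E[U_N|Z_1,\dots,Z_k]-(N-k)ET$. This is a function of $M_k$, because $U_N$ depends only on $M_k$ and on the independent remaining observations.

Consider the Hoeffding decomposition of the symmetric statistic $U_N$ [20]. Conditioning on $k$ observations retains the fraction $\binom kr/\binom Nr\le(k/N)^r$ of the variance of order $r$. The terms of $F_k$ of orders zero and one add up to $S_k(u_N)$. The other terms have total variance at most $(k/N)^2\mathrm{var}(U_N)\le k^2\mathrm{var}(T)/N$. ∎

**Lemma 2:** *If $|T|\le1$ and $1\le k\le N$, then*

$$w_N\le2\sqrt{\sigma^2-v_k}+\kappa\,(k/N)^{1/6}.\tag{6}$$

*Proof.* Split the sample into $J=\lfloor N/k\rfloor$ blocks of size $k$ and a remainder. Let $\mathcal H$ be generated by the block summaries and the remaining observations, so that $M_N$ is $\mathcal H$-measurable. Then $R'=S_N(T)-E[S_N(T)|\mathcal H]$ is a sum of $J$ copies of $R_k$, which are independent and centered given $\mathcal H$. With $\delta=\sigma^2-v_k+k/N$,

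$$E(R_N-R')^2=Nv_N-Jkv_k\le N\delta .$$

Let $s^2$ and $\beta$ be the sums of the conditional second and third absolute moments of the terms of $R'/\sqrt N$. Since $ER_k^4\le\kappa k^2$,

$$|Es^2-\sigma^2|\le\delta,\qquad \mathrm{var}(s^2)\le\kappa k/N,\qquad E\beta\le\kappa\sqrt{k/N}.$$

The $L^1$ Berry–Esseen theorem [21] bounds the $W_1$ distance between $\mathrm{Law}(R'/\sqrt N|\mathcal H)$ and $\mathcal N(0,s^2)$ by $\kappa\beta/s^2$. This distance is also at most $2s$, hence at most $\kappa\beta^{1/3}$. Changing $s$ to $\sigma$ costs at most $|s^2-\sigma^2|^{1/2}$.

By convexity of $W_1$, conditioning on $M_N$ in place of $\mathcal H$ cannot increase the expected distance to $\mathcal N(0,\sigma^2)$. Finally, changing $R'$ to $R_N$ costs at most $\sqrt\delta$. Adding these bounds gives (6). ∎

**Theorem 1:** *For every law $P$, every summary and every $T\in L^2(P)$, as $N\to\infty$,*

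$$w_N\to0,\qquad \frac{\mathrm{var}(S_N(T)|M_N)}{N}\xrightarrow{L^1}\sigma^2,\qquad \frac{R_N-S_N(T-\Pi T)}{\sqrt N}\xrightarrow{L^2}0 .\tag{7}$$

*Proof.* The $u_N$ are bounded in $L^2(P)$. Choose a subsequence along which $v_N$ tends to its lower limit and $u_N$ tends weakly to some $u$.

For fixed $k$, the $L^2$ distance from $S_k(f)$ to the functions of $M_k$ is a continuous seminorm in $f$, so it is weakly lower semicontinuous. By (5) it vanishes at $u$. Thus $u\in\mathcal S$ and

$$\liminf v_N\ge\|T-u\|^2\ge\sigma^2 .$$

With (4), this gives $v_N\to\sigma^2$ and the third limit.

For bounded $T$, Lemma 2 gives $w_N\to0$ on letting $N\to\infty$ and then $k\to\infty$. Replacing $T$ by $T'$ changes $w_N$ by at most $2\|T-T'\|$, so the first limit holds for all $T\in L^2(P)$.

Let $\Sigma_N=\mathrm{var}(S_N(T)|M_N)/N$. Second moments are lower semicontinuous under $W_1$, so $E(\sigma^2-\Sigma_N)_+\to0$. As $E\Sigma_N=v_N\to\sigma^2$, the second limit follows. ∎

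### 3.2. The Effect of Fixing Both Marginals

From now on $M_N$ is the pair of empirical marginals. Clearly $\mathcal A\subseteq\mathcal S$, so $v_N\le\sigma^2\le\tau^2$. The next result, proved in Appendix 1, limits what the marginals can reveal beyond additive functions.

**Theorem 2:** *Suppose $P\ll\mu\otimes\nu$ and $|T|\le1$. Let $\eta(s)=P\{p(X,Y)>s\}$ and $t=N^{1/80}$. For all $N\ge1$, $s\ge1$ and $0<\varepsilon\le1$,*

$$0\le\tau^2-v_N\le\eta(s)+7\varepsilon+\kappa\,\frac{s^2}{\varepsilon^4}\Big(\eta(t)+\frac1t\Big).\tag{8}$$

This identifies the variance for an arbitrary law. Write $P=P_{ac}+P_{sing}$ for the Lebesgue decomposition with respect to $\mu\otimes\nu$.

**Theorem 3:** *For every joint law $P$ and every $T\in L^2(P)$, the limits (7) hold with*

$$\sigma^2=\inf_{a,b\ \mathrm{bounded}}\int\big(T(x,y)-a(x)-b(y)\big)^2\,dP_{ac}.\tag{9}$$

*If $P\ll\mu\otimes\nu$, in particular if the MI is finite, then $\mathcal S=\mathcal A$ and $\sigma^2=\tau^2$.*

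*Proof.* Suppose first that $P\ll\mu\otimes\nu$. In (8) let $N\to\infty$, and then $s\to\infty$ and $\varepsilon\to0$. Every bounded $T$ is thus at the same distance from $\mathcal S$ as from $\mathcal A$. By density the same holds for all $T$, so $\mathcal S=\mathcal A$.

In general, let $H$ be a $\mu\otimes\nu$-null set carrying $P_{sing}$. Almost surely $(X_i,Y_j)\notin H$ for all $i\ne j$. For any $f\in L^2(P)$, therefore,

$$S_N(f1_H)=\sum_{i,j}(f1_H)(X_i,Y_j),$$

which is a function of the marginals. Hence $a+b+(T-a-b)1_H\in\mathcal S$, proving "$\le$" in (9).

For the converse we may assume $P_{ac}\neq0$. Let $Q=P(\cdot|H^c)$. Being absolutely continuous with respect to a product measure, $Q$ is so with respect to the product of its own marginals. Also $Q^k\ll P^k$ for all $k$, so $\Pi T\in\mathcal S(Q)=\mathcal A(Q)$. Thus $\sigma^2\ge\int(T-\Pi T)^2dP_{ac}$, which is at least the infimum in (9). ∎

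For the Gaussian pair and $T=XY$, Equation (9) gives $(1-c^2)^2/(1+c^2)$, the value proposed in PP13.

## 4. Worst-Case Errors in Finite Samples

The bound (8) does not involve the spaces on which the variables live. The MI alone therefore controls the error, and its worst case can be found to first order.

**Theorem 4:** *Fix $K>0$, and take suprema over all spaces, all laws with $I(X;Y)\le K$ and all $|T|\le1$. As $N\to\infty$,*

$$\sup\,(\tau^2-v_N)=\frac{(2+o(1))K}{\log\log N},\qquad \sup w_N\asymp\sqrt{\frac K{\log\log N}} .\tag{10}$$

*If the restriction is instead that $p$ exists and $E_P\,p^\alpha\le K$ for some $\alpha>0$, both suprema are $O(N^{-\gamma})$, with $\gamma>0$ depending only on $\alpha$.*

*Proof of the upper bounds.* Write $\Lambda=\log\log N$, and let $h_b$ be the binary entropy. The event $\{p>s\}$ has $\mu\otimes\nu$-probability at most $1/s$. Data processing therefore gives

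$$\eta(s)\log s\le K+h_b(\eta(s)).$$

It follows that $\eta(s)\le(K+o(1))/\log s$ as $s\to\infty$, uniformly over the class.

In (8) take $\varepsilon=\Lambda^{-2}$ and $s=(\log N)^{1/2}\Lambda^{-5}$. The first term is at most $(2K+o(1))/\Lambda$, and the others are $O(\Lambda^{-2})$. Under the moment condition, use $\eta(s)\le Ks^{-\alpha}$ and take $s=1/\varepsilon=t^{\min(\alpha,1)/7}$. In both cases, Lemma 2 with $k=\lfloor\sqrt N\rfloor$ bounds $w_N$.

*Proof of the lower bounds.* Fix $0<K'<K$. Put $\varepsilon=2K'/\Lambda$, $L=\lceil\Lambda\sqrt{\log N}\rceil$ and $n=2L-1$. The table defines a finite law, a function $T$ and a signed measure $\zeta$.

| Cells | Probability of each | $T$ | $\zeta$ |
|---|---|---|---|
| $(x_i,y_i)$, $1\le i\le L$ | $\varepsilon/n$ | $1$ | $1$ |
| $(x_{i+1},y_i)$, $1\le i<L$ | $\varepsilon/n$ | $-1$ | $-1$ |
| $(x'_r,y_L)$ and $(x_1,y'_r)$, $1\le r\le N^4$ | $n^{-2}N^{-4}$ | $0$ | $-N^{-4}$ |
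| $(x'_r,y'_r)$, $1\le r\le N^4$ | $n^{-2}N^{-4}$ | $0$ | $N^{-4}$ |
| $(x_0,y_0)$ | $1-\varepsilon-3n^{-2}$ | $0$ | $0$ |

The MI is at most the joint entropy, which equals

$$\varepsilon\log n+3n^{-2}\log(3N^4)+o(1)=K'+o(1).$$

The law thus belongs to the class for large $N$.

Both marginals of $\zeta$ vanish, so $\int(T-g)\,d\zeta=n$ for every additive $g$. Summing over the cells, $\sum\zeta^2/P=n^2/\varepsilon+3n^2$. The Cauchy–Schwarz inequality gives $\tau^2\ge\varepsilon/(1+3\varepsilon)$.

With probability at least $1-N^{-2}$, no index $r$ is used by two observations. The marginals then identify every observation with a primed coordinate, according to whether $x'_r$, $y'_r$ or both occur. The cells in the first two rows of the table form a path, so their counts follow successively from the marginals, starting at $x_1$.

Hence a function of $M_N$, clipped to $[-N,N]$, equals $S_N(T)$ with probability at least $1-N^{-2}$. This gives $v_N\le4/N$. Letting $K'\uparrow K$ proves the first lower bound. The second follows from $w_N\ge\sqrt{2/\pi}\,\tau-\sqrt{v_N}$. ∎

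## 5. MinMI Estimation Errors and Significance Tests

### 5.1. Two Variables

Fix $0\le m_1<m$. Let $\hat I_N^{(1)}$ be the estimator (3) built from the first $m_1$ components of $\mathbf T$, with $\hat I_N^{(1)}=0$ if $m_1=0$. The null hypothesis $H_0$ states that the last $m-m_1$ components of $\lambda_0$ vanish. We assume:

- **(A1)** $P$ is a MinMI law (1).
- **(A2)** $|\mathbf T(x,y)|\le A(x)+B(y)$ for some nonnegative $A\in L^2(\mu)$ and $B\in L^2(\nu)$.
- **(A3)** No combination $h\cdot\mathbf T$ with $h\ne0$ is $\mu\otimes\nu$-almost everywhere the sum of a measurable function of $x$ and one of $y$.

Conditions (A2) and (A3) hold for any finite set of distinct cross monomials under Gaussian marginals, which are the constraints used in PP13.

**Theorem 5:** *Under (A1)–(A3):*

*(a) $\hat I_N\to I_{\min}$ in probability.*

*(b) The matrix $\mathbf C$ is positive definite, and $\ell_N$ has a maximizer $\hat\lambda_N$ with probability tending to one. It satisfies*

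$$\sqrt N(\hat\lambda_N-\lambda_0)=N^{-1/2}\,\mathbf C^{-1}S_N(\mathbf T^*)+o_P(1)\ \Rightarrow\ \mathcal N(0,\mathbf C^{-1}),\tag{11}$$

*and it is semiparametrically efficient when the marginals are unknown.*

*(c) Under $H_0$,*

$$2N\big(\hat I_N-\hat I_N^{(1)}\big)\ \Rightarrow\ \chi^2_{m-m_1}.\tag{12}$$

*If $H_0$ fails, this statistic tends to infinity in probability.*

*(d) Fix $K,c_0>0$. The distribution functions in (12) converge uniformly over all spaces, laws and constraints that satisfy (A1), $H_0$, $|\mathbf T|\le1$, $I(X;Y)\le K$ and $\mathbf C\succeq c_0\,\mathrm{Id}$.*

The proof is given in Appendix 2.

### 5.2. More than Two Variables

For $d$ variables, use $d$ marginal terms in (1), (A2) and (A3), and average in (3) over $d-1$ permutations. The MI becomes the relative entropy with respect to the product of all the marginals.

The $d$ empirical marginals form a summary, so Theorem 1 applies. With $\mathbf T^*=\mathbf T-\Pi\mathbf T$, parts (a) and (c) and Equation (11) remain valid, since Steps 1–4 of Appendix 2 use no other limit theorem from this paper. We claim efficiency and uniformity only for $d=2$.

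## 6. Discussion and Conclusions

The residual variance and the Chi-Squared law sought in PP13 are obtained by conditioning on the sample marginals. If the joint law has a density relative to their product, the marginals asymptotically determine the additive part of a cross expectation and leave a Gaussian residual. Singular pairs are recovered exactly and contribute no variance.

The results describe typical random marginals, and they do not cover a prescribed grid of quantiles. Theorem 5 assumes a fixed number of constraints and a correctly specified larger model. Those constraints may involve fixed transformations of the variables, but not transformations estimated from ranks.

The exponent $1/80$ in Theorem 2 has not been optimized; it does not affect the constant in (10). Finally, the sum in (3) is the permanent of a positive matrix, which can be approximated in randomized polynomial time [22].

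## Appendix 1

### Proof of Theorem 2

We may assume $t\ge2$ and $\eta(t)\le1/2$, since otherwise (8) follows from $\tau^2\le1$. Fix finite measurable versions of $u=u_N$ and of the $F_k$ in Lemma 1. We show that $u$ has small alternating sums around random closed walks, and deduce that it is nearly additive. Total variation distance is written $d_{TV}$.

**Step 1. Truncation.** Let $Q=P(\cdot\,|\,p\le t)$, so that $Q\le2P$. Denote its marginals by $\mu',\nu'$ and put $q=dQ/d(\mu'\otimes\nu')$.

Let $d_1(x)=\int p1_{\{p\le t\}}d\nu$ and $d_2(y)=\int p1_{\{p\le t\}}d\mu$. Then $q\le t/(d_1d_2)$, and $Q\{d_i<r\}\le2r$ for $i=1,2$. Consequently

$$Q\{q>r\}\le4\sqrt{t/r},\qquad I_Q:=E_Q\log q\le\log t+8 .\tag{13}$$

A *stationary walk* $V_0,V_1,\dots$ is a Markov chain alternating between $\mathcal X$ and $\mathcal Y$, in which each edge has law $Q$. Edges are always written with the $\mathcal X$-coordinate first. The density of the walk, relative to copies of $\mu'$ and $\nu'$, is the product of $q$ over its edges.

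For a walk $\gamma$, let $\Delta(\gamma)$ be the sum of $u$ over the steps from $\mathcal X$ to $\mathcal Y$, minus its sum over the other steps.

**Step 2. The endpoints nearly determine $\Delta$.** We claim that for $1\le j\le2\lceil t^3\rceil$, and either starting side, there is a measurable $\Psi$ with

$$\Pr\{|\Delta(V_0,\dots,V_j)-\Psi(V_0,V_j)|>2/t\}\le\kappa/t .\tag{14}$$

The case $j=1$ is immediate. For $j\ge2$, let $\gamma,\gamma'$ be stationary walks with the same endpoints, conditionally independent given those endpoints. Following $\gamma$ and then the reverse of $\gamma'$ gives a closed walk with $2j$ edges. Its law $\mathbb L$ has density

$$\frac{\prod_{\text{edges }e}q(e)}{q_j(V_0,V_j)},$$

where $q_j$ is the density of the endpoints.

Let $\Gamma_+$ list the $j$ edges traversed from $\mathcal X$ to $\mathcal Y$, and $\Gamma_-$ the others. Each vertex of the closed walk lies in one edge of each list. Hence the lists have the same empirical marginals, and

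$$\Delta(\gamma)-\Delta(\gamma')=\sum_{\Gamma_+}u-\sum_{\Gamma_-}u .$$

We now hide these lists in a larger sample. Put $n=\lceil t^{33}\rceil$ and $k=jn\le8t^{36}\le N$. Independently of the walks, draw $j$ blocks of $n$ *iid* observations from $P$, and select a uniform position in each block. For a list $\Gamma=(z_1,\dots,z_j)$, let $\omega[\Gamma]$ be this sample with the selected position of block $i$ overwritten by $z_i$.

Call a sample of size $k$ *bad* if $|S_k(u)-F_k(M_k)|>1/t$. This does not depend on the order of the observations. By (5),

$$P^k\{\text{bad}\}\le t^2k^2/N\le64\,t^{-6}.\tag{15}$$

The samples $\omega[\Gamma_+]$ and $\omega[\Gamma_-]$ have the same marginals. If neither is bad, then $|\Delta(\gamma)-\Delta(\gamma')|\le2/t$.

To estimate the probability that $\omega[\Gamma_+]$ is bad, delete one fixed edge $e$ of $\Gamma_-$. Let $\mathbb W$ be the law under which the resulting open walk is stationary. Then $d\mathbb L/d\mathbb W=q(e)/q_j(V_0,V_j)$.

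Under $\mathbb L$ the edge $e$ has law $Q$, so $q(e)>t^3$ has probability at most $4/t$. The event $q_j(V_0,V_j)<1/t$ has probability at most $1/t$. Therefore

$$\mathbb L\{\omega[\Gamma_+]\text{ bad}\}\le5/t+t^4\,\mathbb W\{\omega[\Gamma_+]\text{ bad}\}.\tag{16}$$

Order $\Gamma_+=(z_1,\dots,z_j)$ along the open walk. Under $\mathbb W$, the first point has law $Q$. Given its predecessors, $z_{i+1}$ has density $q(e_i)$ relative to $Q$, where $e_i$ is the edge connecting $z_i$ to $z_{i+1}$. Its density relative to $P$ is thus at most $2q(e_i)$. The edge $e_i$ itself has law $Q$.

A block overwritten by a point with $P$-density $f$ has likelihood ratio $n^{-1}\sum_lf(Z_l)$ relative to $P^n$. Splitting $f$ at the level $2t^{17}$ bounds its distance $d_{TV}$ from $P^n$ by

$$\int_{\{f>2t^{17}\}}f\,dP+\tfrac12\sqrt{2t^{17}/n}.$$

By (13), this averages to at most $5t^{-8}$ for each block. Replace the blocks by unmodified ones, from the last to the first. The law of $\omega[\Gamma_+]$ under $\mathbb W$ is then seen to be within $5jt^{-8}\le20t^{-5}$ of $P^k$.

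By (15) and (16), $\omega[\Gamma_+]$ is bad with $\mathbb L$-probability at most $\kappa/t$. The same argument applies to $\Gamma_-$. Hence $\Pr\{|\Delta(\gamma)-\Delta(\gamma')|>2/t\}\le\kappa/t$.

Let $\Psi$ be a conditional median of $\Delta(\gamma)$ given the endpoints. The probability in (14) is at most twice the last probability, which proves the claim.

**Step 3. A common endpoint.** Let $h_j$ be the MI between the endpoints of a stationary walk of $j$ steps ending in $\mathcal X$. The sequence is nonnegative and nonincreasing, and $h_1=I_Q$. Some even $j\le2\lceil t^3\rceil$ therefore satisfies $h_{j-1}-h_j\le I_Q/t^3$.

For such a walk write $(V_0,V_1,V_j)=(X,Y,W)$. Let $\alpha_x$ and $\beta_y$ be the laws of $W$ given $X=x$ and given $Y=y$, respectively. The Markov property gives $E\,D(\beta_Y\|\alpha_X)=h_{j-1}-h_j$. By Pinsker's inequality and (13),

$$E\,d_{TV}(\alpha_X,\beta_Y)\le\kappa/t.\tag{17}$$

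Next, $\Delta(V_0,\dots,V_j)=u(X,Y)+\Delta(V_1,\dots,V_j)$. Applying (14) to both walks gives $\Psi,\Psi'$ with

$$\Pr\{|u(X,Y)-\Psi(X,W)+\Psi'(Y,W)|>4/t\}\le\kappa/t .\tag{18}$$

Take an independent Poisson process of points $(w,r,\theta)$ in $\mathcal X\times(0,\infty)^2$, with intensity $\mu'(dw)\,dr\,d\theta$. For a probability density $f$ relative to $\mu'$, select the point with the smallest $\theta$ among those with $r\le f(w)$. Its first coordinate has density $f$. Two densities $f,g$ select different points with probability

$$1-\frac{\int\min(f,g)\,d\mu'}{\int\max(f,g)\,d\mu'}\le2\,d_{TV}(f,g).$$

This yields jointly measurable random maps $\rho(x)\sim\alpha_x$ and $\rho'(y)\sim\beta_y$. By (17), $\Pr\{\rho(X)\ne\rho'(Y)\}\le\kappa/t$. Moreover, $(X,Y,\rho'(Y))$ has the law of $(X,Y,W)$.

Put $a(x)=\Psi(x,\rho(x))$ and $b(y)=\Psi'(y,\rho'(y))$, with value zero where undefined. By (18) and Fubini's theorem, we can fix a realization of the Poisson process for which the set $G=\{|u-(a-b)|\le4/t\}$ satisfies $Q(G^c)\le\kappa/t$. Then

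$$P(G^c)\le\eta(t)+\kappa/t.\tag{19}$$

**Step 4. Bounding the additive fit.** Lemma 1 gives $\|T-u\|^2\le v_N\le1$. Hence

$$\int_G(T-a+b)^2dP\le v_N+\kappa/t,\qquad\int_G|a-b|\,dP\le6 .\tag{20}$$

Partition $\mathbb R$ into intervals of length $1/\varepsilon$. Averaging over shifts of this grid, we can choose one for which

$$P\{G,\text{ and }a(X),b(Y)\text{ lie in different intervals}\}\le6\varepsilon .$$

Call an interval $J$ *heavy* if $\mu\{a\in J\}>\varepsilon/s$, and *light* otherwise. There are at most $s/\varepsilon$ heavy intervals. The probability that $a(X)$ and $b(Y)$ lie in the same light interval is at most

$$\eta(s)+s\sum_{J\text{ light}}\mu\{a\in J\}\,\nu\{b\in J\}\le\eta(s)+\varepsilon .$$

Let $\Phi(r)$ be the length of the part of $(-\infty,r]$ covered by heavy intervals, and put $g=\Phi(a)-\Phi(b)$. Then $g\in\mathcal A$ and $|g|\le s/\varepsilon^2$. We have $g=a-b$ whenever $a$ and $b$ lie in the same heavy interval. In all cases $g$ lies between $0$ and $a-b$, so convexity gives

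$$(T-g)^2\le\max\{(T-a+b)^2,\,1\}.$$

Combining these facts with (20),

$$\tau^2\le\|T-g\|^2\le v_N+\kappa/t+\eta(s)+7\varepsilon+(1+s/\varepsilon^2)^2P(G^c).$$

Inserting (19) proves (8). ∎

## Appendix 2

### Proof of Theorem 5

By Theorem 3, $\mathbf T^*=\mathbf T-\Pi\mathbf T$. Let $\xi_N=N^{-1/2}\big(S_N(\mathbf T)-E[S_N(\mathbf T)|M_N]\big)$. By Theorem 1,

$$\xi_N=N^{-1/2}S_N(\mathbf T^*)+o_P(1)\ \Rightarrow\ \mathcal N(0,\mathbf C).$$

**Step 1. Non-degeneracy.** Suppose $h^\top\mathbf Ch=0$. Then $f=h\cdot\mathbf T$ belongs to $\mathcal S$, so $S_2(f)$ is almost surely a function of $M_2$. The law $P^2$ is equivalent to $(\mu\otimes\nu)^2$, which is invariant under exchange of the two $y$-values. Therefore, almost everywhere,

$$f(x,y)+f(x',y')=f(x,y')+f(x',y).$$

Fixing a typical $(x',y')$ shows that $f$ is additive, so $h=0$ by (A3). For $d$ variables, exchange each coordinate in turn.

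**Step 2. Local expansion.** By Section 2.2,

$$\ell_N(\lambda_0+h/\sqrt N)-\ell_N(\lambda_0)=h\cdot\xi_N-\log\phi_N(h),\qquad\phi_N(h)=E[e^{h\cdot\xi_N}|M_N].\tag{21}$$

We first show that $\phi_N(h)=O_P(1)$ for each $h$. Let $H_N=\{(x,y):A(x)\le\sqrt N,\ B(y)\le\sqrt N\}$. By (A2), $P(H_N^c)=o(1/N)$. The event $E_N$ that every $Z_i$ lies in $H_N$ is determined by $M_N$, and its probability tends to one.

Put $f=h\cdot(\mathbf T-E\mathbf T)$. On $H_N$, the quantity $f/\sqrt N$ is bounded uniformly in $N$. Also

$$|E(f1_{H_N})|\le\|f\|\,P(H_N^c)^{1/2}=O(N^{-1/2}).$$

Taylor's formula now gives

$$E\big[1_{E_N}e^{S_N(f)/\sqrt N}\big]=\big(E[1_{H_N}e^{f/\sqrt N}]\big)^N\le(1+O(1/N))^N=O(1).$$

Since $E[S_N(f)|M_N]=O_P(\sqrt N)$, Markov's inequality gives $\phi_N(h)=O_P(1)$.

Theorem 1 applies to $h\cdot\mathbf T$, and the bound on $\phi_N(2h)$ controls the conditional tails of $e^{h\cdot\xi_N}$. It follows that $\log\phi_N(h)\to\frac12h^\top\mathbf Ch$ in probability. Convex functions that converge pointwise in probability to a finite deterministic limit converge uniformly on compact sets [23]. Thus, uniformly for bounded $h$,

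$$\ell_N(\lambda_0+h/\sqrt N)-\ell_N(\lambda_0)=h\cdot\xi_N-\tfrac12h^\top\mathbf Ch+o_P(1).\tag{22}$$

**Step 3. Maximization.** The left side of (22) is concave and vanishes at $h=0$. With probability arbitrarily close to one, it is negative on a sufficiently large fixed sphere, and hence outside it. A maximizer therefore exists with probability tending to one, and it equals $\mathbf C^{-1}\xi_N+o_P(1)$. This proves (11), together with

$$2N\hat I_N=2\ell_N(\lambda_0)+\xi_N^\top\mathbf C^{-1}\xi_N+o_P(1).\tag{23}$$

Under $H_0$, the same formula holds for $\hat I_N^{(1)}$, with the first $m_1$ coordinates of $\xi_N$ and the corresponding block of $\mathbf C$. The difference of the two quadratic forms is the squared norm of an orthogonal projection of $\mathbf C^{-1/2}\xi_N$ of rank $m-m_1$. This proves (12).

If $H_0$ fails, the restricted parameter set lies at distance of order $\sqrt N$ from $h=0$. By concavity and (22), the supremum of (21) over that set tends to $-\infty$ in probability. This completes (c).

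**Step 4. Consistency.** The functions $a,b$ cancel in

$$\ell_N(\lambda_0)=S_N(\log p)-\log L_N,\qquad L_N=\frac1{N!}\sum_\pi\prod_ip(X_i,Y_{\pi(i)}).$$

Here $L_N$ is the likelihood ratio of $M_N$ under $P$ against $\mu\otimes\nu$. In particular, $E(\log L_N)_-\le1$.

Average $p$ over the cells of a finite product partition. Let $P_0$ be the resulting law, $I_0$ its MI and $L_N^0$ its likelihood ratio. Data processing gives

$$E\log(L_N/L_N^0)\le N\,D(P\|P_0)=N\big(I(X;Y)-I_0\big).$$

Further, $E\log L_N^0$ is the MI between the vectors of marginal counts for this partition. These vectors take polynomially many values, so it is $O(\log N)$.

The finite number $I(X;Y)$ is the supremum of $I_0$ over partitions. Hence $N^{-1}\log L_N\to0$ in $L^1$. The law of large numbers and (23) prove (a).

**Step 5. Efficiency.** Let $f=h\cdot\mathbf T+\alpha(x)+\beta(y)$, with $\alpha,\beta$ bounded. For $0<r\le1$ define

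$$dP_r\propto\exp\Big\{rf-r|h|\big(A1_{\{A>1/r\}}+B1_{\{B>1/r\}}\big)\Big\}\,dP .$$

The exponent is bounded above uniformly in $r$. Thus $P_r$ is a MinMI law with multiplier $\lambda_0+rh$, and it satisfies (A2) and (A3).

After division by $r$, the exponent converges to $f$ under a square-integrable envelope. By dominated convergence, the path is differentiable in quadratic mean at $r=0$, with score $f-Ef$.

These scores form a linear space whose closure contains the components of $\mathbf C^{-1}\mathbf T^*$. Moreover, $E[\mathbf C^{-1}\mathbf T^*f]=h$. So $\mathbf C^{-1}\mathbf T^*$ is the efficient influence function for this tangent space. An estimator that is asymptotically linear with that influence function is regular and efficient [20], which completes (b).

**Step 6. Uniformity.** Take any sequence of models in the class of (d), one for each $N$. Pass to a subsequence along which $\mathbf C$ converges; its limit is positive definite.

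Theorem 4 gives the conditional Gaussian limit of each $h\cdot\xi_N$, and therefore the unconditional limit of $\xi_N$. Since $|\mathbf T|\le1$, the bound on $\phi_N(h)$ in Step 2 is uniform. Steps 2 and 3 then give (12) along the subsequence. The limiting distribution function is continuous, so (d) follows. ∎
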